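\documentclass{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\nkt}{\mathrm{NKT}}
\newcommand{\cald}{\mathcal{D}}
\newcommand{\calf}{\mathcal{F}}
\newcommand{\mypara}[1]{\smallskip\noindent\emph{#1} }
\newcommand{\myparab}[1]{\smallskip\noindent\textbf{#1} }

\title{A Short Proof that Kendall-Tau Nearest Neighbors Fail\\ under Plackett-Luce Preferences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper revisits a learning-to-rank problem in which $n$ agents and $m$ alternatives occupy hidden points of an interval, and each agent reports a Plackett-Luce ranking that favors nearby alternatives. Liu, Wu, Liu and Xia showed that the Kendall-tau distance finds the wrong neighbors in this model: with constant probability, the position that minimizes the expected Kendall-tau distance to an agent is a constant distance from that agent.

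We first give a short proof of their theorem, which replaces its case analysis by a comparison of the areas of two triangles. We keep the same probability bound, cover a slightly larger set of agents, and make the constant distance explicit. Next, we use the first step of the proof to shorten the analysis of the algorithm that they proposed as a remedy.
\end{abstract}

\section{Introduction}
This paper concerns the task of finding similar agents from noisy rankings. Agents $x_1,\dots,x_n$ and alternatives $y_1,\dots,y_m$ are unobserved points on a line. Agent $i$ reports a random ranking $R_i$, in which alternatives close to $x_i$ tend to come first. From the rankings alone, we want to decide which agents are close to $x_i$.

\myparab{The failure of the Kendall-tau distance.} The standard method, KT-kNN, returns the agents whose rankings disagree with $R_i$ on the fewest pairs. The main theorem of Liu, Wu, Liu and Xia~\cite[Theorem~3.1]{LWLX18} says that this method optimizes the wrong objective. If the alternatives are uniform on $[0,1]$ and $0<x_i\le\frac14$, then the expected disagreement with $R_i$ is smallest for an agent at $0$, and not for one at $x_i$.

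\myparab{The earlier proof.} The argument in~\cite[Appendix~A]{LWLX18} treats three ranges for the position $x$ of the competing agent. On $[0,x_i]$, it differentiates the expected distance and conditions on four events, whose contributions are estimated using concavity, linearization and a reflection. On $[x_i,1-x_i]$, it compares values directly, using three more events and a second reflection. The range $[1-x_i,1]$ is stated to be similar to the first.

\myparab{A simpler proof.} We start from the same derivative, which is an integral over pairs of alternatives $y<x<z$. The new step is to fix $y$, and to bound agent $i$'s preference for $y$ over $z$ from below by her preference for the endpoint $0$ over $z$. This is valid whenever the integrand can be negative. The resulting bound involves neither $x$ nor $y$, and it leaves only the integral of one V-shaped function of $z$. Thus a single estimate shows that the expected distance increases on all of $[0,1]$. The complete proof is in Section~\ref{sec:wrong}, and it assumes no result of~\cite{LWLX18}.

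\myparab{Additional remarks}

\mypara{An explicit constant.} The set of misled agents in~\cite{LWLX18} is $(0,\frac14]\cup[\frac34,1)$. On this set the error does not depend on $n$ or $m$, but it tends to $0$ near the endpoints. Our estimate reaches slightly past $\frac14$, which gives an error of at least $\frac1{200}$ with the same probability bound.

\mypara{The corrected algorithm.} Liu et al.\ also propose an algorithm, Global-kNN, that finds the true neighbors~\cite[Theorem~4.1]{LWLX18}. Section~\ref{sec:global} gives a short analysis of it. The main theorem does not depend on that section.

\section{Preliminaries}
\myparab{The model.} We use the model of~\cite{LWLX18}. Agents $X=\{x_1,\dots,x_n\}$ and alternatives $Y=\{y_1,\dots,y_m\}$, where $m\ge2$, are drawn independently from distributions $\cald_X$ and $\cald_Y$ on $[0,c]$, with densities $f_X$ and $f_Y$. A distribution is \emph{near-uniform} if its density $f$ satisfies $\sup f/\inf f<\infty$. We write $c_X=\sup f_X/\inf f_X$.

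\mypara{Rankings.} Let $u(x,y)=e^{-|x-y|}$. Given all positions, the agents rank independently, and an agent at $x$ follows the Plackett-Luce law~\cite{Luce77,Plackett75}
\[
\Pr[y_{j_1}\succ_x\dots\succ_x y_{j_m}]=\prod_{\ell=1}^m\frac{u(x,y_{j_\ell})}{\sum_{k=\ell}^m u(x,y_{j_k})}.
\]
By memorylessness, this is the order in which independent exponential clocks with rates $u(x,y_j)$ ring. In particular, $y\succ_x z$ has probability $u(x,y)/(u(x,y)+u(x,z))$, so
\begin{equation}\label{eq:h}
h_x(y,z):=\Pr[y\succ_x z]-\Pr[z\succ_x y]=\tanh\frac{|z-x|-|y-x|}{2}.
\end{equation}

\myparab{The problem.} An \emph{$(\alpha,\beta)$-nearest neighbor set} for $x_i$ contains every other agent within distance $\alpha$ of $x_i$, and no agent at distance greater than $\beta$. We would like to find one with $\alpha,\beta=o(1)$.

\subsection{The Kendall-tau distance and KT-kNN}
The normalized Kendall-tau distance $\nkt(R,R')$ is the fraction of the $\binom m2$ pairs of alternatives that $R$ and $R'$ order differently. KT-kNN returns the $k\ge1$ agents $j\ne i$ with the smallest values of $\nkt(R_i,R_j)$. For two agents at positions $a$ and $x$, with rankings $R_a$ and $R_x$, let
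\[
\calf_a(x)=\E[\nkt(R_a,R_x)],
\]
where the expectation is over $Y$ and both rankings.

\section{Incorrectness of KT-kNN by Comparing Two Triangles}\label{sec:wrong}
This section proves the main theorem.

\mypara{Intuition.} Agents at $a$ and $x$ disagree on a given pair with probability $(1-h_ah_x)/2$. This is linear in $h_x$. The best match for $a$ is therefore an agent who leans the same way as strongly as possible, and agents at the endpoints have the strongest preferences. A shift of $x$ to the right weakens her preference for $y$ over $z$ exactly when $y<x<z$. We need to show that an agent $a$ near the left end prefers $y$ on average over these pairs.

\begin{theorem}\label{thm:wrong}
Let $\cald_Y=\mathrm{Uniform}([0,1])$, and let $\cald_X$ be near-uniform on $[0,1]$. Let $x^*$ be a minimizer of $\calf_{x_i}$ on $[0,1]$. Then $x^*=0$ if $x_i\le0.255$, and $x^*=1$ if $x_i\ge0.745$. Moreover,
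\[
\Pr\Big[|x_i-x^*|\ge\frac1{200}\Big]\ge\frac1{1+c_X}.
\]
\end{theorem}

\begin{proof}
\emph{Step 1: the derivative.} For later use, we carry out this step for any density $f_Y$ on $[0,c]$. The disagreement probability $(1-h_ah_x)/2$ is symmetric in the two alternatives, so
\begin{equation}\label{eq:F}
\calf_a(x)=\frac12-\iint_{y<z}h_a(y,z)\,h_x(y,z)\,f_Y(y)f_Y(z)\,dz\,dy.
\end{equation}
By~\eqref{eq:h}, the map $x\mapsto h_x(y,z)$ is $1$-Lipschitz. It equals $\tanh(\frac{y+z}2-x)$ on $[y,z]$ and is constant on each side of that interval. Hence $\calf_a$ is $\frac12$-Lipschitz, and dominated convergence gives
\begin{equation}\label{eq:der}
\calf_a'(x)=\int_0^x\!\!\int_x^c h_a(y,z)\,w\,dz\,dy,
\qquad w=\tanh'\Big(\frac{y+z}2-x\Big)f_Y(y)f_Y(z).
\end{equation}

\mypara{Step 2: two triangles.} Now let $c=1$, $f_Y=1$ and $a\le0.255$. Since $\tanh'=1-\tanh^2$ and $|\tanh t|\le|t|$, we have $\frac34\le\tanh'\le1$ on $[-\frac12,\frac12]$. Therefore
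\begin{equation}\label{eq:tanh}
\tfrac34\le w\le1,\qquad \tanh t\ge t\ \text{ for } t\le0,\qquad \tanh t\ge\tfrac34t\ \text{ for } 0\le t\le\tfrac12 .
\end{equation}
We claim that the inner integral in~\eqref{eq:der} is positive whenever $0<y<x<1$. If $x\ge2a$, every $z>x$ is farther from $a$ than $y$ is, so the integrand is positive. Otherwise $y<2a$, so $|y-a|\le a$ and
\[
h_a(y,z)\ge\tanh v(z),\qquad\text{where } v(z)=\frac{|z-a|-a}2 .
\]
The graph of $v$ bounds a triangle of area $a^2/2$ below the axis on $[0,2a]$, and a triangle of area $(1-2a)^2/4$ above the axis on $[2a,1]$. By~\eqref{eq:tanh},
\[
\int_x^1h_a(y,z)\,w\,dz\ \ge\ \int_0^{2a}v(z)\,dz+\frac9{16}\int_{2a}^1v(z)\,dz
\ =\ -\frac{a^2}2+\frac{9(1-2a)^2}{64}\ >\ 0,
\]
because $a^2/2<0.033<9(1-2a)^2/64$ for $a\le0.255$. This proves the claim. So $\calf_a$ is strictly increasing on $[0,1]$, and its only minimizer is $0$. Since $\calf_{1-a}(1-x)=\calf_a(x)$, the only minimizer of $\calf_{1-a}$ is $1$.

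\mypara{Step 3: the probability.} It follows that $|x_i-x^*|\ge0.005$ whenever $x_i$ lies in $A=[0.005,0.255]\cup[0.745,0.995]$. Both $A$ and its complement have length $\frac12$, so $\Pr[x_i\notin A]\le c_X\Pr[x_i\in A]$. Equivalently, $\Pr[x_i\in A]\ge1/(1+c_X)$.
\end{proof}

\myparab{From the objective to the algorithm.} Theorem~\ref{thm:wrong}, like the theorem of~\cite{LWLX18}, is about expected distances. To pass to observed distances we use Hoeffding's inequalities~\cite{Hoeffding63}. An average of $N$ independent $[0,1]$-valued variables exceeds its mean by $t$ or more with probability at most $e^{-2Nt^2}$, and likewise for the lower tail. The same bounds hold, with $N=\lfloor m/2\rfloor$, for the average of a symmetric $[0,1]$-valued function over all pairs from $m$ i.i.d.\ samples.

\begin{corollary}
In the setting of Theorem~\ref{thm:wrong}, fix $x_i=a\in(0,0.255]$. If $n\to\infty$ and $m/\log n\to\infty$, then with probability tending to $1$, KT-kNN returns an agent at distance at least $a/2$ from $x_i$, for every $k\ge1$.
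\end{corollary}

\begin{proof}
By Step 2, $g=\calf_a(a/2)-\calf_a(a/4)>0$. Given $X$, apply the inequality for pairs, where a sample is an alternative together with its clocks for agents $i$ and $j$. With probability at least $1-2ne^{-\lfloor m/2\rfloor g^2/2}$, we get $|\nkt(R_i,R_j)-\calf_a(x_j)|<g/2$ for all $j\ne i$. With probability tending to $1$, some agent also lies in $[0,a/4]$. As $\calf_a$ is increasing, that agent beats every agent in $[a/2,1]$. So the first agent returned lies in $[0,a/2)$.
\end{proof}

\section{Finding neighbors with global information}\label{sec:global}
This section applies~\eqref{eq:der} to the algorithm Global-kNN of~\cite{LWLX18}. Let $n\ge3$, and let $m$ be even.

\myparab{Features and algorithm.} Let $F_{j,k}$ be the fraction of the disjoint pairs $\{y_1,y_2\},\dots,\{y_{m-1},y_m\}$ on which $R_j$ and $R_k$ disagree. Global-kNN returns
\[
\mathbf C(x_i)=\{x_j: j\ne i,\ D(x_i,x_j)\le\epsilon\},\qquad
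D(x_i,x_j)=\frac1{n-2}\sum_{k\ne i,j}|F_{i,k}-F_{j,k}|.
\]
In~\cite{LWLX18}, $D$ is displayed as a sum but analyzed as an average. We use the average, as does~\cite{LXCW20}.

\begin{theorem}\label{thm:global}
Let $\cald_X$ and $\cald_Y$ be near-uniform on $[0,c]$. There are constants $c_2,c_4>0$, depending only on these distributions, such that for every $x_i$ and every $\epsilon\in(0,1)$, the set $\mathbf C(x_i)$ is an $(\epsilon,c_2\sqrt\epsilon)$-nearest neighbor set for $x_i$ with probability at least
\[
1-n^2e^{-\epsilon^2m/16}-2e^{-c_4n}.
\]
\end{theorem}

\begin{proof}
Lemma~\ref{lem:anchor} in the appendix derives from~\eqref{eq:der} constants $a_0,\lambda>0$ such that
\begin{equation}\label{eq:anchor}
|\calf_a(x)-\calf_a(x')|\ge\lambda|x-x'|^2\qquad\text{for } a\in[0,a_0] \text{ and } x,x'\in[0,c].
\end{equation}
Let $p=\Pr[x_k\le a_0]>0$ and $c_4=p^2/8$. We may assume $p(n-1)\ge4$, since otherwise $c_4n<5/8<\ln2$ and the claim is trivial. By Hoeffding's inequality, except with probability $e^{-p^2(n-1)/2}\le e^{-c_4n}$, at least $p(n-1)/2$ agents other than $i$ lie in $[0,a_0]$. At least $p(n-1)/4$ of them remain when any one agent $j$ is removed.

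Given $X$, disjoint pairs involve independent alternatives and clocks. So $F_{j,k}$ is an average of $m/2$ independent indicators with mean $\calf_{x_k}(x_j)$. Except with probability $n^2e^{-\epsilon^2m/16}$, all these averages are within $\epsilon/4$ of their means.

Suppose that both events hold. By~\eqref{eq:anchor}, and because each $\calf_a$ is $\frac12$-Lipschitz, every $j\ne i$ satisfies
\begin{equation}\label{eq:sandwich}
\frac{p\lambda}4|x_i-x_j|^2-\frac\epsilon2\ \le\ D(x_i,x_j)\ \le\ \frac12|x_i-x_j|+\frac\epsilon2 .
\end{equation}
The theorem follows with $c_2=\sqrt{6/(p\lambda)}$.
\end{proof}

\myparab{Comparison to the original statement.} The probability bound in~\cite[Theorem~4.1]{LWLX18} is $1-2n^2e^{-c_3m}$, with all constants chosen after $\epsilon$. If $c_2$ may depend on $\epsilon$, then one can take $c_2=c/\sqrt\epsilon$, and that statement follows from the upper bound in~\eqref{eq:sandwich}, which uses only the second event. With $c_2$ independent of $\epsilon$, Theorem~\ref{thm:global} gives the same form of bound whenever $m\le Cn$, with $c_3=\min(\epsilon^2/16,c_4/C)$.

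For such a $c_2$ and unrestricted $m$, an additional error term is necessary. Take uniform distributions on $[0,1]$, and fix $n$ and $\epsilon$ with $c_2\sqrt\epsilon<\frac12$. With a positive probability that does not depend on $m$, agent $i$ is very near $0$, agent $j$ is very near $1$, and all others are very near $\frac12$. Now $\calf_{1/2}(0)=\calf_{1/2}(1)$, and $\calf_a(x)$ is jointly continuous by~\eqref{eq:F}. So on this event $x_j$ is wrongly returned with probability tending to $1$ as $m\to\infty$.

\section{Additional related work}
\myparab{Random preference completion.} The closest work is~\cite{LWLX18}, to which the model and both results are due. Its Appendix~A contains formulas~\eqref{eq:F} and~\eqref{eq:der} in other notation, and the point $2a$ appears there as a boundary between events. Its Appendix~B contains the idea of separating two agents by means of agents near an endpoint. Our contributions are the estimate in Step 2 and the direct proof of~\eqref{eq:anchor} on a fixed interval $[0,a_0]$. A proceedings version appeared as~\cite{LWLX19}, and Li et al.~\cite{LXCW20} add trust weights to its algorithm. We know of no later simplification of the main theorem. Our comparison is with the arXiv text~\cite{LWLX18}; we have not examined the proofs in~\cite{LWLX19}.

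\myparab{Deterministic preferences.} Katz-Samuels and Scott~\cite{KS18} prove that a nearest-neighbor method is consistent when each agent's ratings are a monotone transformation of her utilities. Theorem~\ref{thm:wrong} does not conflict with this, because the bias comes from the noise in the rankings.

\myparab{Comparison through third parties.} Judging two nodes by their relations to all other nodes is also a tool in network estimation. One example is the neighborhood smoothing of Zhang, Levina and Zhu~\cite{ZLZ17}.

\section{Concluding remarks}
This paper showed that, for an agent near an endpoint, the expected Kendall-tau distance is strictly monotone in the position of the other agent. The proof needs one derivative and the areas of two triangles, and it yields the main theorem of Liu et al.\ with an explicit error.

\myparab{Generalization.} The function $\calf_a$ involves only pairwise comparisons. Theorem~\ref{thm:wrong} therefore holds for any model in which agents rank independently and the pairwise probabilities satisfy~\eqref{eq:h}.

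\myparab{Limitation.} We have not optimized the constants $0.255$ and $\frac1{200}$. As in~\cite{LWLX18}, the analysis is one-dimensional. We do not treat the separate problem of finding similar alternatives.

\appendix
\section{The remaining proof for Global-kNN}
\begin{lemma}\label{lem:anchor}
If $\cald_Y$ is near-uniform on $[0,c]$, then~\eqref{eq:anchor} holds for some $a_0\in(0,c]$ and $\lambda>0$.
\end{lemma}

\begin{proof}
The weight $w$ in~\eqref{eq:der} lies between $w_-=\tanh'(c/2)(\inf f_Y)^2>0$ and $w_+=(\sup f_Y)^2$. Let $\kappa=\tanh(c/2)/c$. Since $h_a$ is $1$-Lipschitz in $a$ and $\tanh$ is concave on $[0,c/2]$, for $y<z$ we have
\[
h_a(y,z)\ge h_0(y,z)-a=\tanh\frac{z-y}2-a\ge\kappa(z-y)-a .
\]
The rectangle $[0,t]\times[t,c]$ has area $t(c-t)$, and the mean of $z-y$ over it is $c/2$. Set $\gamma=w_-\kappa c/4$ and $a_0=\gamma/w_+\le c/8$. For $a\le a_0$, formula~\eqref{eq:der} gives
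\[
\calf_a'(t)\ge\Big(\frac{w_-\kappa c}2-w_+a\Big)t(c-t)\ge\gamma\,t(c-t).
\]
For $x\le t\le x'$ we have $t(c-t)\ge\frac c2\min(t,c-t)\ge\frac c2\min(t-x,x'-t)$. Integrating over $[x,x']$ yields $\calf_a(x')-\calf_a(x)\ge\frac{\gamma c}8(x'-x)^2$, so we can take $\lambda=\gamma c/8$.
\end{proof}

\end{document}
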